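# Threshold Optimality of Energy-Aware Epidemic Routing in Heterogeneous DTNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean-field epidemic routing in Delay Tolerant Networks (DTNs) with several node classes and finite batteries. For homogeneous mixing, Eshghi, Khouzani, Sarkar, Shroff and Venkatesh stated that an optimal control, if one exists, forwards up to an energy-dependent time and then stops. We prove that an optimal measurable control exists whenever the problem is feasible, and we determine the contact patterns for which their threshold structure holds. At all energy levels that allow two transmissions, it holds if the contact matrix has rank one and the delivery rates satisfy an explicit ordering. Under mild nondegeneracy assumptions, every other connected network has an instance in which it fails. At levels that allow only one transmission, the original statement is false even under homogeneous mixing: in an explicit example no threshold policy is feasible, although a randomized policy is. We recover the statement at all levels for homogeneous mixing, convex penalties and sufficiently charged receivers. For strictly convex penalties and any contact pattern, optimal controls use the best-charged nodes of each class first.

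**Index Terms:** DTN, Epidemic Routing, Heterogeneous Mixing, Threshold-Based Forwarding, Singular Control.

## I. Introduction

In a Delay Tolerant Network (DTN), a message travels by being copied between mobile nodes that happen to meet. Each copy improves the chance of timely delivery and costs energy at both ends. Threshold policies are an attractive way to balance these effects: a node forwards until the message reaches a prescribed age, so it needs only a clock and its own battery reading.

Threshold optimality is known in several settings. De Pellegrini, Altman and Başar [3] and Basilico *et al.* [4] treat multiple classes under two-hop routing, where relays do not replicate the message. Singh *et al.* [5] treat homogeneous epidemic relaying without tracking individual batteries. Eshghi *et al.* [2] obtain thresholds for malware patching in clustered networks, again without batteries. The closest work, and our starting point, is that of Eshghi, Khouzani, Sarkar, Shroff and Venkatesh [1]. There a transmission costs $s$ units of energy and forwarding depends on residual energy. Assuming homogeneous mixing and the existence of an optimum, their main theorem [1, Theorem 2] asserts a single threshold at every occupied level $i\ge s$. They leave heterogeneous mixing open.

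Our first result answers that question for the levels $i\ge 2s$ (§III, Theorems 2 and 3). We define *regular* networks, which include homogeneous mixing and proportionate mixing with equally charged classes. In a regular network, every optimal control has thresholds at these levels, for arbitrary decreasing class-dependent penalties. Under mild nondegeneracy assumptions, every other connected network has an instance in which some nodes must first wait and then forward. Existence of an optimum is proved, not assumed.

Our second result shows that the restriction $i\ge2s$ cannot be dropped. At each level $s\le i<2s$, the assertion of [1, Theorem 2] has a counterexample, provided the battery capacity is at least $i+s$ plus the cost of one reception (Theorem 4). We restore the full assertion for homogeneous networks with convex penalties in which every possible receiver can transmit twice after reception (Theorem 5).

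Finally, for strictly convex penalties, the energy ordering of [1, Theorem 3] extends to all contact patterns as a priority rule (Theorem 6).

The use of switching functions together with the constancy of the Hamiltonian comes from [1], and the stratification into classes follows [2]. The main new ingredients are a cancellation that reduces the threshold property to the sign of a covariance, and a limiting construction showing that this condition is necessary. All results concern the mean-field model.

## II. System Model

### A. System Dynamics

There are $K$ classes of nodes, with energy levels $0,\dots,B$. Sending costs $s$ units and receiving costs $r$ units, where $1\le r\le s$. A node of *type* $(k,i)$ has class $k$ and energy $i$. Let $I_{ki}$ and $S_{ki}$ be the fractions of all nodes that have this type and are, respectively, *infective* (hold the message) and *susceptible* (do not).

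Class $k$ can transmit to class $l$ at rate $\beta_{kl}\ge0$. We assume that $\beta_{kk}>0$, and that the graph joining $k$ and $l$ when $\beta_{kl}+\beta_{lk}>0$ is connected. A susceptible is *eligible* if it has at least $r$ units. An infective of type $(k,i)$ forwards to an eligible susceptible that it meets with probability $u_{ki}(t)$. The controls $u_{ki}$ are measurable with values in $[0,1]$, and statements about them hold almost everywhere (a.e.). We set $u_{ki}=0$ for $i<s$, and set variables with energy index above $B$ to zero. Define

$$h_k=\sum_i u_{ki}I_{ki},\qquad F_l=\sum_k\beta_{kl}h_k,\qquad M_k=\sum_{l,\;j\ge r}\beta_{kl}S_{lj}.$$

Ineligible susceptibles never change, and the other states satisfy

$$\begin{aligned}\dot S_{lj}&=-F_lS_{lj}\qquad(j\ge r),\\ \dot I_{ki}&=F_kS_{k,i+r}+M_k\,(u_{k,i+s}I_{k,i+s}-u_{ki}I_{ki}).\end{aligned}\tag{1}$$

For $K=1$ this is the model of [1]. The initial state is a probability vector containing some eligible susceptibles and some infectives with at least $s$ units.

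**Theorem 1.** *For every control, (1) has a unique solution, which remains a probability vector. A component that is positive at some time stays positive. If controls converge weak-\* in $L^\infty[0,T]$, the states converge uniformly.*

*Proof.* The right-hand sides are polynomial in the state and sum to zero. Each is nonnegative when its own variable vanishes and the others are nonnegative. Hence the solution is unique and stays in the simplex. There every component $x$ satisfies $\dot x\ge-(\max\beta_{kl})x$, which gives the second claim. The solutions are uniformly Lipschitz and (1) is affine in the control. So every subsequential limit of the states solves (1) for the limiting control, and uniqueness gives the last claim. ∎

Let $q_l$ be the proportion of eligible susceptibles of class $l$ that have at least $r+s$ units. By (1), it is constant in time. For a class with no eligible susceptibles, $q_l$ may be assigned any value in $[0,1]$.

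### B. Throughput Constraint and Objective Functions

Class $k$ meets the destination at rate $w_k>0$, and delivery requires $s$ units. Put $w_{ki}=w_k\mathbf 1_{\{i\ge s\}}$ and $L=\sum w_{ki}I_{ki}$. As in [1], delivery by time $T$ with probability at least $p\in(0,1)$ means

$$\int_0^T L(t)\,dt\ \ge\ E:=-\ln(1-p).\tag{2}$$

The energy cost is $C(t)=\sum a_{ki}(S_{ki}(t)+I_{ki}(t))$, where the penalties $a_{ki}$ are strictly decreasing in $i$. Every transmission therefore increases $C$.

**Problem 1: Fixed Terminal Time.** Given $T$, minimize $C(T)$ subject to (2).

**Problem 2: Optimal Stopping Time.** Minimize $f(T)+C(T)$, where $T$ satisfies (2) with equality and $f$ is continuous and nondecreasing.

The *network* is the triple $(\beta,w,q)$. An *instance* adds an initial state consistent with $q$, the penalties, $p$, and either $T$ or $f$. We write $v_l=q_lw_l$ for the mean delivery rate of a newly infected node of class $l$.

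We call the levels $s\le i<2s$ *critical*, since one transmission from such a level leaves a node unable to deliver. Both problems may also be posed under the *reserve rule*, which requires $u_{ki}=0$ at critical levels.

**Lemma 1.** *In every network, with or without the reserve rule, every feasible instance of either problem has an optimal control.*

*Proof.* The set of controls is weak-\* sequentially compact, so Theorem 1 settles Problem 1. In Problem 2, the zero control stops at $T_0=E/L(0)$ and does at least as well as any control that stops later. We may thus take a minimizing sequence with convergent stopping times in $[0,T_0]$ and argue in the same way. ∎

## III. Optimal Forwarding Policies

We state the results in §III-A and prove them in §§III-B to III-E and §IV.

### A. Structure of the Optimal Controls

Call a network **regular** if there are positive numbers $b_k,\sigma_l$ such that

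$$\beta_{kl}=b_k\sigma_l\quad\text{and}\quad(\sigma_l-\sigma_m)\Big(\frac{v_l}{\sigma_l}-\frac{v_m}{\sigma_m}\Big)\ge0\qquad\text{for all }k,l,m.\tag{3}$$

Homogeneous networks are regular. So are networks in which only the senders differ, that is, $\beta_{kl}=b_k$ with arbitrary $w$ and $q$. A third example is proportionate mixing, $\beta_{kl}=\theta_k\theta_l$ and $w_l=\theta_0\theta_l$, when $q_l$ is a nondecreasing function of the activity $\theta_l$.

A type is *occupied* if $I_{ki}>0$ on $(0,T]$, and *empty* if $I_{ki}\equiv0$. It *has a threshold* if, for some $t_{ki}\in[0,T]$, we have $u_{ki}=1$ on $(0,t_{ki})$ and $u_{ki}=0$ on $(t_{ki},T)$. A *threshold policy* gives a threshold to every type with $i\ge s$.

**Theorem 2.** *Let the network be regular. Consider a feasible instance of either problem, with or without the reserve rule. Then optimal controls exist, and under each of them:*

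*(a) every type with $i\ge s$ is occupied or empty;*

*(b) every occupied type with $i\ge2s$ has a threshold.*

*In particular, under the reserve rule some threshold policy is optimal.*

Regularity is exactly the right condition.

**Theorem 3.** *Let $B>2s$ and let all $q_l>0$. If the network is not regular, then, with or without the reserve rule, there is a feasible instance of Problem 1 with the following property. Some type with $i\ge2s$ and $I_{ki}(0)>0$ has, under every optimal control, $u_{ki}=0$ on one interval and $u_{ki}=1$ on a later interval.*

*The penalties can be the same for all classes. If all $q_l=1$, they can be $a_{ki}=\zeta^{B-i}$ for some $\zeta>1$.*

For example, take two symmetric communities that meet more often internally than with each other. This network is not regular, so thresholds can fail in it even for strictly convex penalties.

We next turn to the critical levels. When $K=1$ we drop the class index.

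**Theorem 4.** *Let $K=1$, $s\le i<2s$ and $B\ge i+s+r$. Take any $\beta,w,T>0$, any penalties, and the initial state*

$$S_{i+r}=I_i=\tfrac38,\qquad S_{i+s+r}=I_{i+s}=\tfrac18.$$

*Without the reserve rule, the largest feasible value of $E$ in Problem 1 is*

$$E^*=w\Big[\frac{3T}4-\frac1\beta\ln\Big(1+\frac{\beta T}4\Big)\Big].$$

*It is attained exactly by the controls with*

$$u_{i+s}(t)=1,\qquad u_i(t)=\frac{2}{3(2+\beta t)}.\tag{4}$$

*There is $\delta>0$ such that no threshold policy is feasible for $E\in(E^*-\delta,E^*]$.*

The control (4) is continuous, and it is optimal for $E=E^*$. It therefore contradicts [1, Theorem 2] within the class of controls used there. The values $B=5$, $s=2$, $r=1$ of the experiments in [1] are covered, with $i=2$.

The gap in [1] lies in Step 2 of the proof of its Lemma 3. The derivative of the switching function is computed with the formula for the co-state derivative $\dot\rho_{i-s}$ that is valid for indices at least $s$. For critical $i$, however, $\dot\rho_{i-s}=0$.

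The full assertion does hold under further hypotheses.

**Theorem 5.** *Let $K=1$, let $\{a_i\}$ be convex, and suppose that every eligible susceptible has at least $r+2s$ units. In either problem, every optimal control has a threshold at every occupied level $i\ge s$. Hence some threshold policy is optimal whenever the instance is feasible.*

Our last result needs no regularity. A control *gives priority to energy* if the following holds for every class $k$ with $M_k(0)>0$ and a.e. $t$: whenever $u_{ki}(t)I_{ki}(t)>0$, we have $u_{kj}(t)=1$ for all $j>i$ with $I_{kj}(t)>0$.

**Theorem 6.** *Consider a feasible instance of either problem in any network, without the reserve rule. If the penalties are convex in $i$, some optimal control gives priority to energy. If they are strictly convex, every optimal control does. In the latter case, the thresholds in Theorems 2 and 5 are nondecreasing in $i$ within each class.*

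### B. Proof of Theorem 2

#### 1) Pontryagin's Maximum Principle

We use the following standard form [6, Theorem 6.2.1]. Suppose a measurable control with values in a compact set minimizes a smooth terminal cost $C(x(T))$, for a smooth autonomous system $\dot x=G(x,u)$, subject to $\int_0^TL(x)\,dt\ge E$ with $L$ smooth. Then there are $\lambda_0,\lambda\ge0$, not both zero, and an absolutely continuous co-state $\mu$ such that, with $\mathcal H=\lambda L+\mu\cdot G$:

- $\dot\mu=-\partial_x\mathcal H$ and $\mu(T)=-\lambda_0\nabla C$;
- the control maximizes $\mathcal H$ a.e.;
- the maximum of $\mathcal H$ is constant in time.

Fix an optimal control for Problem 1 in any network. Following [1], reset $u_{ki}(t)=0$ wherever $I_{ki}(t)=0$, which does not change the states. Let $V_{ki}$ and $W_{lj}$ be the co-states of $I_{ki}$ and $S_{lj}$. Put $D_{lj}=V_{l,j-r}-W_{lj}$ for $j\ge r$. Then $\mathcal H=\lambda L+\sum u_{ki}I_{ki}\varphi_{ki}$, with switching functions

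$$\varphi_{ki}=\sum_{l,\;j\ge r}\beta_{kl}S_{lj}\,(V_{k,i-s}-V_{ki}+D_{lj})\qquad(i\ge s).$$

Products with $u_{ki}$ are read as zero for $i<s$. The co-state equations give

$$\begin{aligned}-\dot V_{ki}&=g_{ki}:=\lambda w_{ki}+u_{ki}\varphi_{ki},\\ \dot D_{lj}&=-g_{l,j-r}+\sum_{k,i}\beta_{kl}u_{ki}I_{ki}\,(V_{k,i-s}-V_{ki}+D_{lj}),\end{aligned}\tag{5}$$

with $V_{ki}(T)=W_{ki}(T)=-\lambda_0a_{ki}$. For a type that is allowed to forward, and at times when $I_{ki}>0$,

$$u_{ki}=1\ \text{ if }\varphi_{ki}>0,\qquad u_{ki}=0\ \text{ if }\varphi_{ki}<0.\tag{6}$$

Thus $u_{ki}\varphi_{ki}\ge0$ for all types. Since $\varphi_{ki}(T)\le0$, constancy of the maximized Hamiltonian gives

$$\sum I_{ki}(t)\,\varphi_{ki}^+(t)=\lambda\,\big(L(T)-L(t)\big)\qquad(0\le t\le T).\tag{7}$$

Here $x^+=\max(x,0)$ and the sum is over the types allowed to forward. The left side equals $\sum u_{ki}I_{ki}\varphi_{ki}$ a.e.

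#### 2) Fixed Terminal Time Problem

Assume (3). If no transmission occurs, the state is constant and the theorem holds with all thresholds equal to zero. Suppose that transmissions occur. Then

$$L(t)>L(0)\quad\text{for some }t,\tag{8}$$

since otherwise the zero control would be feasible and cheaper. In particular, some susceptibles have at least $r+s$ units.

**Step 1: the value of a receiver.** Let $M=\sum_{l,\,j\ge r}\sigma_lS_{lj}>0$. Write $\langle\cdot\rangle$ for the average under the weights $\nu_{lj}=\sigma_lS_{lj}/M$, $j\ge r$. Define

$$U=\langle D\rangle,\qquad\psi_{ki}=V_{k,i-s}-V_{ki}+U,\qquad F=\sum_kb_kh_k,\qquad R=\sum_{k,i} b_ku_{ki}I_{ki}\psi_{ki}.$$

Then $\varphi_{ki}=b_kM\psi_{ki}$, and (7) gives $MR=\lambda(L(T)-L(t))$. From (1) and (5),

$$\dot\nu_{lj}=-F(\sigma_l-\langle\sigma\rangle)\nu_{lj},\qquad\dot D_{lj}=-g_{l,j-r}+\sigma_l\big[R+F(D_{lj}-U)\big].$$

In $\dot U$, the term $F(\langle\sigma D\rangle-\langle\sigma\rangle U)$ appears once with each sign. It cancels, leaving

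$$\dot U=-\langle g_{l,j-r}\rangle+\langle\sigma\rangle R.\tag{9}$$

**Step 2: $\lambda>0$.** Suppose $\lambda=0$, so that $\lambda_0>0$. By (7), all $u_{ki}\varphi_{ki}$ vanish, and so do $g_{ki}$ and $R$. By (5) and (9), $\psi_{ki}\equiv\psi_{ki}(T)<0$. Then (6) allows no transmission, a contradiction.

**Step 3: $U$ is strictly decreasing.** The function $L$ increases only through new receivers. By Theorem 1, the susceptibles with at least $r+s$ units are not exhausted at time $T$. Hence

$$L(T)-L(t)<\sum_{l,\;j\ge r}w_{l,j-r}S_{lj}(t)=M\langle v/\sigma\rangle.$$

So $R<\lambda\langle v/\sigma\rangle$. Also $\langle g_{l,j-r}\rangle\ge\lambda\langle v\rangle$. With $\nu_l=\sum_j\nu_{lj}$, equation (9) and Chebyshev's covariance identity give

$$-\dot U>\lambda\big(\langle v\rangle-\langle\sigma\rangle\langle v/\sigma\rangle\big)=\frac\lambda2\sum_{l,m}\nu_l\nu_m(\sigma_l-\sigma_m)\Big(\frac{v_l}{\sigma_l}-\frac{v_m}{\sigma_m}\Big)\ge0.$$

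**Step 4: a single sign change.** For $i\ge2s$ we have $w_{k,i-s}=w_{ki}$. Therefore

$$\dot\psi_{ki}-b_kMu_{ki}\psi_{ki}=\dot U-u_{k,i-s}\varphi_{k,i-s}<0\quad\text{a.e.}$$

Thus $\psi_{ki}(t)\exp(-\int_0^tb_kMu_{ki})$ is strictly decreasing. So $\psi_{ki}$ is positive before some $t_{ki}\in[0,T]$ and negative after it. By (6), this proves (b).

**Step 5: occupancy.** By (7) and (8), $L(T)=\max_tL(t)>L(0)$. Applying (7) at $t=0$ gives a type that is allowed to forward and has $I_{ki}(0)>0$ and $\varphi_{ki}(0)>0$. This type forwards on an initial interval, and every $F_l$ is positive there. Hence each type with $I_{ki}(0)>0$ or $S_{k,i+r}(0)>0$ is occupied.

Any other type $(k,i)$ with $i\ge s$ receives mass only from $(k,i+s)$, and $i+s\ge2s$. By downward induction on $i$ and part (b), this inflow either vanishes or is positive on an initial interval. This proves (a).

Existence is Lemma 1. Controls of empty types can be set to zero, which gives the last sentence of the theorem.

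#### 3) Optimal Stopping Time Problem

An optimal control for Problem 2, with stopping time $T$, is optimal for Problem 1 with horizon $T$. Indeed, a cheaper feasible control would stop no later than $T$, and both $f$ and $C$ are nondecreasing in time. Its total cost in Problem 2 would therefore be smaller. The theorem follows from the fixed-time case. ∎

### C. Proof of Theorem 3

We use a large population of cheap senders, a few susceptibles, and a few expensive senders. As the small populations shrink, the switching function of the expensive senders has an explicit limit.

Choose sender classes $m$ and $k$, possibly equal, and two distinct receiver classes, numbered $1$ and $2$, with $\beta_{m1},\beta_{k1}>0$. Choose also $x_1,x_2>0$ and $0<t^*<T$. Sums over $l$ in this subsection run over $\{1,2\}$. Set

$$\gamma_l=\beta_{ml},\qquad x_l(t)=x_le^{-\gamma_l\min(t,t^*)}.$$

Let $\langle\cdot\rangle_{k,t}$ be the average with weights proportional to $\beta_{kl}x_l(t)$. Define $\langle\cdot\rangle_{m,t}$ likewise, and put $\bar v=\langle v\rangle_{m,t^*}$. For $t\le t^*$ let

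$$\xi(t)=\frac{\sum_l\beta_{kl}\big[(T-t^*)\,x_l(t^*)(v_l-\bar v)+v_l\int_t^{t^*}x_l(t')\,dt'\big]}{\sum_l\beta_{kl}x_l(t)}.\tag{10}$$

Differentiation gives

$$\dot\xi=\langle\gamma\rangle_{k,t}\,\xi-\langle v\rangle_{k,t}.\tag{11}$$

**Lemma 2.** *If the network is not regular and all $v_l>0$, these choices can be made so that $\dot\xi(t_0)>0$ for some $t_0\in(0,t^*)$.*

*Proof.* Suppose first that some row $m$ has two positive entries with $(\gamma_1-\gamma_2)(v_1/\gamma_1-v_2/\gamma_2)<0$. Take $k=m$, $x_1=x_2=1$ and $T=t^*+1$. The terms containing $T-t^*$ in (10) sum to zero. As $t^*\to\infty$, we get $\xi(0)\to\langle v/\gamma\rangle_{m,0}$, and so

$$\dot\xi(0)\to-\frac{\gamma_1\gamma_2(\gamma_1-\gamma_2)(v_1/\gamma_1-v_2/\gamma_2)}{(\gamma_1+\gamma_2)^2}>0.$$

If $\beta$ has rank one, all its entries are positive, and this case applies.

Otherwise, connectivity gives two adjacent classes whose rows are not proportional. Since the diagonal is positive, these rows have a common positive column. Call it $1$, and choose a column $2$ for which the resulting $2\times2$ minor is nonzero.

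If $v_1\ne v_2$, take $t^*=1$ and choose $x_l$ so that $x_l(t^*)=1$. The two rows give different averages of $v$ at $t^*$. Label them so that $\langle v\rangle_{k,t^*}>\bar v$. Then $\xi(t^*)=(T-t^*)(\langle v\rangle_{k,t^*}-\bar v)$, and (11) gives $\dot\xi(t^*)>0$ for large $T$.

If $v_1=v_2$, one of the rows, labelled $m$, has $\gamma_1\ne\gamma_2$. If $\gamma_2>0$, the first case applies. If $\gamma_2=0$, then $\beta_{k2}>0$. Taking $x_1=x_2=1$ and $T=t^*+1$ gives $\xi(0)\ge\beta_{k2}v_2t^*/(\beta_{k1}+\beta_{k2})$. By (11), $\dot\xi(0)>0$ for large $t^*$.

In each case, continuity gives an interior point $t_0$. ∎

Fix such choices. By (11), $\xi(t_0)>0$. Put $c=s+r$ and define $z>0$ by

$$\frac zc\,(T-t^*)\,\bar v=\xi(t_0).\tag{12}$$

Give every class the penalties $a_j=B-j+z\mathbf 1_{\{j<B\}}$. For small $\eta>0$, take the following initial state.

- The susceptibles of class $l\in\{1,2\}$ have mass $\eta x_l$. A proportion $q_l$ of them are at level $r+s$, and the rest are at level $r$.
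- The infectives of type $(k,B)$ have mass $\eta$.
- All remaining nodes are infectives of type $(m,2s)$.

Including reception, a transmission to these susceptibles costs $c$ from $(m,2s)$ and $c+z$ from $(k,B)$. The *reference control* has $u_{m,2s}=\mathbf 1_{[0,t^*]}$ and all other components zero. Let $E$ be its throughput, so that the instance is feasible.

**Step 1: the limiting control.** Write $u=u_{m,2s}$ and $y(t)=\int_0^tu$. Uniformly over all controls, $I_{m,2s}=1-O(\eta)$ and all other states are $O(\eta)$. Transmissions by the other types therefore total $O(\eta^2)$. The susceptible mass of class $l$ is $\eta x_le^{-\gamma_ly(t)}+O(\eta^2)$, and

$$\begin{aligned}C(T)-C(0)&=\eta c\sum_lx_l\big(1-e^{-\gamma_ly(T)}\big)+O(\eta^2),\\ L(t)-L(0)&=\eta\sum_lv_lx_l\big(1-e^{-\gamma_ly(t)}\big)+O(\eta^2).\end{aligned}$$

Both sums are strictly increasing in $y$.

Take any sequence of optimal controls with $\eta\to0$. Pass to a subsequence on which $y$ converges uniformly to some $\bar y$. Comparing costs with the reference control gives $\bar y(T)\le t^*$, and hence $\bar y(t)\le\min(t,t^*)$. Comparing throughputs then forces $\bar y(t)=\min(t,t^*)$. Since $0\le u\le1$, it follows that $u\to\mathbf 1_{[0,t^*]}$ in $L^1$.

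**Step 2: the limiting co-states.** Normalize $\lambda_0+\lambda=1$, and pass to a subsequence on which both multipliers converge. The co-states solve linear equations with bounded coefficients, so they are uniformly bounded. Thus all switching functions are $O(\eta)$, and by (5),

$$V_{lj}(t)=\lambda w_{lj}(T-t)-\lambda_0a_j+O(\eta)$$

for every type $(l,j)$. Put $X_l=q_lD_{l,r+s}+(1-q_l)D_{l,r}-\lambda_0s$. Again by (5),

$$\dot X_l=-\lambda v_l+\gamma_luX_l+O(\eta),\qquad X_l(T)=-\lambda_0c.$$

By Step 1 and Grönwall's inequality, $X_l$ converges uniformly. From now on $X_l,\lambda_0,\lambda$ denote the limits. Uniformly in $t$,

$$\frac{\varphi_{m,2s}}\eta\to\sum_l\gamma_lx_l(t)X_l(t),\qquad\frac{\varphi_{kB}}\eta\to\sum_l\beta_{kl}x_l(t)\big(X_l(t)-\lambda_0z\big).\tag{13}$$

The first limit vanishes at $t^*$. Otherwise (6) would make $u$ constant on a fixed neighbourhood of $t^*$, contrary to Step 1. Since $X_l(t^*)=\lambda v_l(T-t^*)-\lambda_0c$, we obtain

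$$\lambda_0c=\lambda(T-t^*)\bar v.$$

In particular, both multipliers are positive.

**Step 3: a switch in the wrong direction.** On $(0,t^*)$, the derivative of $x_l(t)X_l(t)$ is $-\lambda v_lx_l(t)$. Comparison with (10) gives $\langle X\rangle_{k,t}=\lambda\xi(t)$. By (12), the second limit in (13) has the sign of $\xi(t)-\xi(t_0)$. It is negative on a closed interval just before $t_0$ and positive on one just after $t_0$.

These intervals do not depend on the sequence chosen, and $I_{kB}>0$ throughout. So for all small $\eta$, (6) forces every optimal control to have $u_{kB}=0$ on the first interval and $u_{kB}=1$ on the second.

Finally, suppose all $q_l=1$. Place the susceptibles and the cheap senders at level $B$, place the expensive senders at level $B-1\ge2s$, and take $a_j=\zeta^{B-j}$. The two transmission costs are $c=\zeta^s+\zeta^r-2$ and $c+z$, where $z=(\zeta-1)(\zeta^s-1)$. As $\zeta$ ranges over $(1,\infty)$, the ratio $z/c$ takes every positive value, so (12) can be met. Steps 1–3 then apply, with $X_l=D_{lB}-\lambda_0(\zeta^s-1)$. ∎

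### D. Proof of Theorem 5

As in §III-B, it suffices to treat Problem 1 and an optimal control that transmits. By Theorem 2, only the occupied critical levels remain. We may assume that the reserve rule is not imposed, since it settles these levels trivially.

Rescale time so that $\beta=b=\sigma=1$, and scale the multipliers so that $\lambda w=1$. Use backward time $\tau=T-t$, with a prime for $d/d\tau$.

The proportions $\pi_j=S_{j+r}/M$ are constant. They sum to one and are supported on occupied levels $j\ge2s$. Put

$$P=M\sum_j\pi_j\psi_j^+,\qquad H=\sum_{j\ge2s}u_jI_j\le F.$$

We use the continuous version $R=\sum_jI_j\psi_j^+$ of $R$. Step 3 of §III-B gives $R<1$.

A transmission from a level $j\ge2s$ adds one node that can deliver. A transmission from a critical level leaves their number unchanged. Hence (7) gives $(MR)'=MH$, and so

$$M'=FM,\qquad R'=H-FR.\tag{14}$$

By (9), $U'=1+P-R$. For occupied levels $j\ge2s$ and occupied critical levels $i$, (5) then gives

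$$\begin{aligned}\psi_j'&=1+P-R-M\psi_j^++Mu_{j-s}\psi_{j-s},\\ \psi_i'&=P-R-M\psi_i^+.\end{aligned}\tag{15}$$

The following lemma is proved in the Appendix.

**Lemma 3.** *Let $i$ be an occupied critical level and let $0<\tau_0<T$. If $\psi_i(\tau_0)\ge0$ and $P(\tau_0)=R(\tau_0)$, then $P-R$ is strictly increasing near $\tau_0$.*

Let $\chi=\psi_i\exp(\int_0^\tau Mu_i)$. By (15), $\chi'$ is a positive continuous multiple of $P-R$. By Lemma 3, every interior stationary point of $\chi$ at which $\chi\ge0$ is a strict local minimum.

Suppose $\chi(\tau_1)\ge0\ge\chi(\tau_2)$ for some $0<\tau_1<\tau_2$. Since $\chi(0)\le0$, the maximum of $\chi$ on $[0,\tau_2]$ is nonnegative and is attained in the interior. This is impossible. So once $\psi_i$ is nonnegative at a positive backward time, it is positive at all larger ones. By (6), level $i$ has a threshold. Lemma 1 gives the last assertion. ∎

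### E. Proof of Theorem 6

We keep the total forwarding activity of a class fixed and reassign it to the best-charged nodes. This exchange is a fluid analogue of the longest-queue arguments of [7].

Fix an optimal control and a class with $M_k(0)>0$, and drop the class index. Then $M>0$ throughout. For $i\ge s$ define

$$J_i=\sum_{j\ge i}I_j,\qquad N_i(t)=\int_0^tM\sum_{j\ge i}u_jI_j.$$

By (1), $J_i=G_i-N_i+N_{i+s}$, where $G_i$ depends only on the initial state and the susceptibles. Also $\dot N_i=M\min(h,J_i)-e_i$ for some $e_i\ge0$. If all $e_i$ vanish, the class gives priority to energy.

Keep $h,M,F$ and the susceptibles as given functions of time. Solve the infective equations of this class, from the same initial state, with $u_iI_i$ replaced for $i\ge s$ by

$$\min(h,\hat J_i)-\min(h,\hat J_{i+1}).$$

Hats denote the new quantities. This Lipschitz system preserves nonnegativity, and the displayed expression lies in $[0,\hat I_i]$. It therefore defines a control $\hat u$.

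Put $d_i=\hat N_i-N_i$. Then $d_i(0)=0$ and

$$\dot d_i=M\big[\min(h,J_i-d_i+d_{i+s})-\min(h,J_i)\big]+e_i.$$

If $d_{i+s}\ge0$, then $\dot d_i\ge-Md_i^++e_i$. Downward induction shows that every $d_i\ge0$, and that $d_i(T)=0$ forces $e_i=0$ a.e.

Since $\hat N_s\le\int Mh=N_s$, we have $d_s\equiv0$. Thus the new control has the same total activity $h$. It leaves the susceptibles and all other classes unchanged. The throughput does not fall, because $\hat J_s-J_s=d_{2s}\ge0$.

With $c_j=a_{j-s}-a_j$, the energy cost changes by

$$-\sum_{j>s}(c_{j-1}-c_j)\,d_j(T).$$

Convexity gives $c_{j-1}\ge c_j$, so the new control is optimal. In Problem 2 it stops no later, and the same conclusion holds. Treating the classes in turn proves the first assertion.

Under strict convexity, optimality of the original control forces all $d_j(T)=0$, and hence all $e_j=0$. Finally, if $t_{ki}>t_{kj}$ for occupied levels $i<j$, priority fails on $(t_{kj},t_{ki})$. This orders the thresholds. ∎

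## IV. An Exactly Solvable Instance

We now prove Theorem 4. The only infective levels that can deliver are $i$ and $i+s$. Let $S=S_{i+r}+S_{i+s+r}$ and $h=u_iI_i+u_{i+s}I_{i+s}$. One quarter of the susceptibles are at level $i+s+r$ at all times, so (1) reduces to

$$\begin{aligned}\dot S&=-\beta Sh,\\ \dot I_{i+s}&=\beta S\big(\tfrac14h-u_{i+s}I_{i+s}\big),\\ \dot I_i&=\beta S\big(\tfrac34h+u_{i+s}I_{i+s}-u_iI_i\big).\end{aligned}$$

Put $Q=I_{i+s}+S/4$. Then $Q(0)=1/4$ and $I_i+I_{i+s}+Q\equiv3/4$. By the arithmetic–geometric mean inequality,

$$\dot Q=-\beta u_{i+s}I_{i+s}S\ge-\beta Q^2.$$

Equality holds exactly when $u_{i+s}=1$ and $I_{i+s}=S/4$. Hence $Q(t)\ge1/(4+\beta t)$, and

$$\int_0^TL\,dt=w\int_0^T\Big(\frac34-Q\Big)dt\le E^*.$$

Equality in this bound requires, throughout $[0,T]$,

$$Q=\frac1{4+\beta t},\qquad u_{i+s}=1,\qquad S=2Q,\qquad I_{i+s}=\frac Q2,\qquad I_i=\frac34-\frac{3Q}2.$$

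The equation for $S$ then gives $h=Q$. So $u_iI_i=Q/2$, which is (4). Conversely, substitution shows that these functions solve the system under (4).

Threshold policies are parametrized by a compact cube, and their throughput is continuous on it by Theorem 1. None of them satisfies (4). Their largest throughput is therefore $E^*-\delta$ for some $\delta>0$. ∎

In this instance a critical node that forwards adds no carrier. It only converts susceptibles into better-charged carriers, and the number of carriers grows fastest when these two populations are kept in balance. Maintaining that balance requires randomization.

## V. Future Research

Theorems 2 and 3 characterize threshold optimality above the critical levels. At the critical levels, Theorem 5 gives a sufficient condition and Theorem 4 an obstruction, but the exact boundary remains open. We also do not know how many switches an optimal control may need in a network that is not regular. The corresponding questions for a finite stochastic network are not addressed here.

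## Appendix: Proof of Lemma 3

Let $M_0=M(\tau_0)$. By (14), $M\le M_0$ on $[0,\tau_0]$.

*A lower bound.* Let $j\ge2s$ be occupied and put $\Delta=\psi_j-\psi_i$. By convexity,

$$\Delta(0)=\lambda_0\big[(a_{i-s}-a_i)-(a_{j-s}-a_j)\big]\ge0.$$

By (15), $\Delta'\ge1-M_0\Delta^+$. Since $\psi_i(\tau_0)\ge0$, comparison gives

$$M_0\psi_j(\tau_0)\ge1-e^{-M_0\tau_0}>0.\tag{16}$$

*An upper bound.* Let $\Psi$ be the maximum of $\psi_j^+$ over all occupied levels, so that $\Psi(0)=0$. Empty levels have $u_j=0$. Hence at a maximizing level $j\ge2s$ with $\psi_j>0$, the last two terms of $\psi_j'$ in (15) have a nonpositive sum. Together with the equation for the critical levels, this gives

$$\Psi'\le1+P\le1+M_0\Psi\quad\text{a.e. on }[0,\tau_0].$$

Therefore $P(\tau_0)\le M_0\Psi(\tau_0)\le e^{M_0\tau_0}-1$.

*Combining the bounds.* At $\tau_0$, (16) gives $P>0$, and the two bounds give $M\psi_j\ge P/(1+P)$ for every occupied $j\ge2s$. All these levels forward with probability one near $\tau_0$. So $H=\sum_{j\ge2s}I_j$ there, and $H$ is continuous. At $\tau_0$ we have

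$$P=R\ge\frac{HP}{(1+P)M},\qquad\text{so}\qquad H\le(1+P)M.\tag{17}$$

Near $\tau_0$, averaging the first equation of (15) with weights $\pi_j$ gives $P'\ge FP+M(1-R)$. With (14) and $F\ge H$, we obtain

$$(P-R)'\ge H(P+R-1)+M(1-R)\quad\text{a.e.}$$

The right side is continuous, and at $\tau_0$ it equals $H(2P-1)+M(1-P)$. If $P\ge1/2$, this is positive because $P=R<1$. If $P<1/2$, (17) bounds it below by

$$M\big[(1+P)(2P-1)+1-P\big]=2MP^2>0.$$

Thus $P-R$ is strictly increasing near $\tau_0$. ∎
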